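# A Covering Proof for the MIR Inequalities of the Line Planning Configuration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer, Hoppmann, and Karbstein showed that the LP relaxation of their configuration model for line planning implies the demand constraints of the standard model, the inequalities of valid symmetric bands, and the mixed integer rounding (MIR) inequalities of single demand constraints. We give a self-contained proof in which the MIR part, the main step, takes no rounding calculation. The right-hand side of an MIR inequality is the painted length of a periodically striped interval, and each coefficient bounds the painted length that one line can cover.

**1998 ACM Subject Classification** G.2.3 Applications in Discrete Mathematics

**Keywords and phrases** line planning, extended formulations, mixed integer rounding

## 1 Introduction

A line plan fixes the routes of a public transport system and the frequencies at which they run. In its basic form, the planning problem asks for a cheapest plan that provides a prescribed total frequency on every edge of a network. Schöbel [10] surveys the integer programming models for this problem and its variants.

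Borndörfer, Hoppmann, and Karbstein [1] strengthen the standard model by letting each edge select a *configuration*, which prescribes a number of lines for every frequency. They prove that the resulting LP relaxation implies the standard one (their Theorem 4), the symmetric cases of the band inequalities of Stoer and Dahl [11] (their Theorem 9), and the MIR inequalities of the demand constraints (their Theorem 15). The last result carries most of the work. Hoppmann [6] adds multicover inequalities and configurations for sets of edges, which we do not treat.

The MIR inequalities go back to Gomory [4] and to Nemhauser and Wolsey [9]. They are usually derived from a basic inequality in two variables, see Wolsey [14], from a split disjunction, see Cook, Kannan, and Schrijver [3], or from a subadditive function, see Gomory and Johnson [5] and Nemhauser and Wolsey [8]. The proof in [1] takes the first route.

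We reprove all three theorems of [1] without using any outside result. Our contribution is the proof of the MIR theorem: we paint stripes on the real line, cover the demand by one interval per line, and add up the paint. The other two theorems, and the averaging over configurations, are argued as in [1].

The ingredients of the covering argument are familiar in other fields. Periodic colorings are a classical tool for packing and tiling, see de Bruijn [2] and Wagon [12]. Bounds on the share of a periodic time slot in a window of given length occur as service curves in real-time scheduling, see Wandeler and Thiele [13], and subadditivity of such upper bounds is standard in network calculus [7]. We are not aware of an earlier derivation of MIR inequalities in this way.

## 2 Problem Description

We use the notation of [1]. An instance consists of a graph $G=(V,E)$, a finite set $\mathcal L$ of paths in $G$ called *lines*, a finite set $\mathcal F$ of positive integer *frequencies*, costs $c_{l,f}$, and a *demand* $F(e)>0$ for each edge $e$. The lines through $e$ form the set $\mathcal L(e)$.

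### 2.1 Standard Model

Let $x_{l,f}=1$ mean that line $l$ runs at frequency $f$. The model (SLP) minimizes $\sum_{l,f}c_{l,f}x_{l,f}$ over all binary $x$ with

$$\sum_{l\in\mathcal L(e)}\sum_{f\in\mathcal F} f\,x_{l,f}\ge F(e)\qquad\forall e\in E, \tag{1}$$

$$\sum_{f\in\mathcal F}x_{l,f}\le 1\qquad\forall l\in\mathcal L. \tag{2}$$

### 2.2 Configuration Model

▶ **Definition 1** ([1]). The set of *configurations* of an edge $e$ is

$$\bar{\mathcal Q}(e):=\Big\{q\in\mathbb N_0^{\mathcal F}:\ \sum_{f\in\mathcal F}q_f\le|\mathcal L(e)|,\ \ \sum_{f\in\mathcal F}f\,q_f\ge F(e)\Big\}.$$

Its componentwise minimal elements form the set $\mathcal Q(e)$.

The model (QLP) has an additional binary variable $y_{e,q}$ for each $e\in E$ and $q\in\mathcal Q(e)$. It keeps the objective and the constraints (2), and it replaces (1) by

$$\sum_{l\in\mathcal L(e)}x_{l,f}\ge\sum_{q\in\mathcal Q(e)}q_f\,y_{e,q}\qquad\forall e\in E,\ \forall f\in\mathcal F, \tag{3}$$

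$$\sum_{q\in\mathcal Q(e)}y_{e,q}=1\qquad\forall e\in E. \tag{4}$$

▶ **Example 2** ([1]). Let $G$ be a path with edges $e_1,e_2$ of demands $9$ and $1$, and let $\mathcal F=\{2,8\}$. Lines $l_1,l_2$ use both edges, and $l_3$ uses only $e_1$. We write a plan as the triple of its frequencies, with $0$ for an unused line. A triple is feasible exactly if it contains an $8$ and has at least two nonzero entries.

## 3 Comparison of the Models

For either model, $\mathrm{P_{IP}}$ denotes the convex hull of the integer solutions, and $\mathrm{P_{LP}}$ the polytope obtained by letting the variables range over $[0,1]$. We write $|_x$ for the projection onto the $x$-variables.

The following lemma reduces each theorem to a statement about one configuration. It records the averaging step common to the three proofs in [1].

▶ **Lemma 3.** *Let $e\in E$, $w\in\mathbb R_{\ge0}^{\mathcal F}$, and $b\in\mathbb R$. If $\sum_f w_fq_f\ge b$ for all $q\in\bar{\mathcal Q}(e)$, then*

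$$\sum_{l\in\mathcal L(e)}\sum_{f\in\mathcal F}w_f\,x_{l,f}\ge b$$

*is valid for $\mathrm{P_{LP}(QLP)}|_x$ and for $\mathrm{P_{IP}(SLP)}$.*

**Proof.** For $(x,y)\in\mathrm{P_{LP}(QLP)}$, the nonnegativity of $w$ and $y$ gives

$$\sum_{f}w_f\sum_{l\in\mathcal L(e)}x_{l,f}\ \overset{(3)}{\ge}\ \sum_{q\in\mathcal Q(e)}y_{e,q}\sum_f w_fq_f\ \ge\ b\sum_{q\in\mathcal Q(e)}y_{e,q}\ \overset{(4)}{=}\ b.$$

For an integer solution $x$ of (SLP), the counts $q_f=\sum_{l\in\mathcal L(e)}x_{l,f}$ form a configuration by (1) and (2), so the hypothesis applies directly. ◀

▶ **Theorem 4** ([1, Theorem 4]). $\mathrm{P_{LP}(QLP)}|_x\subseteq\mathrm{P_{LP}(SLP)}$.

**Proof.** Lemma 3 with $w_f=f$ and $b=F(e)$ gives (1). Both models contain (2) and the bounds on $x$. ◀

### 3.1 Band Inequalities

A *valid symmetric band* of $e$ is given by a frequency $\tilde f$ with $|\mathcal L(e)|\,\tilde f<F(e)$. We also admit $\tilde f=0$, which yields the set cover inequality.

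▶ **Theorem 5** ([1, Theorem 9]). *Let $e\in E$ and $\tilde f\in\mathcal F\cup\{0\}$ with $|\mathcal L(e)|\,\tilde f<F(e)$. Then the band inequality*

$$\sum_{l\in\mathcal L(e)}\ \sum_{f\in\mathcal F:\,f>\tilde f}x_{l,f}\ge1 \tag{5}$$

*is valid for $\mathrm{P_{LP}(QLP)}|_x$ and for $\mathrm{P_{IP}(SLP)}$.*

**Proof.** At most $|\mathcal L(e)|$ lines of frequency at most $\tilde f$ cannot meet the demand. Hence $\sum_{f>\tilde f}q_f\ge1$ for every configuration $q$, and Lemma 3 applies. ◀

### 3.2 MIR Inequalities

We now come to the main result. It contains Theorem 15 of [1], which is stated for $0<\lambda<1$, and also Proposition 12 of [1], the validity for (SLP).

▶ **Theorem 6.** *Let $e\in E$ and $\lambda\ge0$. Put $r=\lambda F(e)-\lfloor\lambda F(e)\rfloor$ and $r_f=\lambda f-\lfloor\lambda f\rfloor$ for $f\in\mathcal F$. Then the MIR inequality*

$$\sum_{l\in\mathcal L(e)}\sum_{f\in\mathcal F}\big(r\lfloor\lambda f\rfloor+\min(r_f,r)\big)\,x_{l,f}\ \ge\ r\lceil\lambda F(e)\rceil \tag{6}$$

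*is valid for $\mathrm{P_{LP}(QLP)}|_x$ and for $\mathrm{P_{IP}(SLP)}$.*

**Proof.** Paint the stripes $[j,j+r)$, $j\in\mathbb Z$, on the real line, and measure paint by length. The interval $[0,\lambda F(e))$ ends exactly where a stripe ends, so it contains $r(\lfloor\lambda F(e)\rfloor+1)=r\lceil\lambda F(e)\rceil$ paint. (For $r=0$ both sides vanish.)

By periodicity, every interval of length $1$ contains $r$ paint. An interval of length $\lambda f$ consists of $\lfloor\lambda f\rfloor$ such intervals and a rest of length $r_f$. The rest contains at most $r_f$ paint, and also at most $r$, since it fits into an interval of length $1$. Wherever it is placed, an interval of length $\lambda f$ therefore contains at most $w_f:=r\lfloor\lambda f\rfloor+\min(r_f,r)$ paint.

Given a configuration $q$, take $q_f$ half-open intervals of length $\lambda f$ for each $f$ and lay them end to end from $0$. As $\sum_f fq_f\ge F(e)$, they cover $[0,\lambda F(e))$ and thus all of its paint. Hence $\sum_f w_fq_f\ge r\lceil\lambda F(e)\rceil$, and Lemma 3 applies. ◀

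```
cell      1  2  3  4  5  6  7  8  9 10 11 12
paint     #  #  #  .  #  #  #  .  #  #  #  .
lines     [--]  [-----------]  [-----------]
```

**Figure 1** The proof for $F(e)=11$, $\mathcal F=\{2,5\}$, and $\lambda=1/4$, drawn in cells of length $1/4$. The demand contains nine painted cells. A line of frequency $2$ covers at most two of them, and a line of frequency $5$ at most four. Hence $2q_2+4q_5\ge9$.

The next example, taken from [1], shows that (5) and (6) can define facets and that the inclusion in Theorem 4 can be strict. We add the verification.

▶ **Example 7** (Example 2 continued). For the edge $e_1$, the choices $\tilde f=2$ and $\lambda=1/8$ give, after scaling,

$$\sum_{i=1}^3x_{l_i,8}\ge1\qquad\text{and}\qquad\sum_{i=1}^3(x_{l_i,2}+x_{l_i,8})\ge2.$$

In cells of length $1/8$, the second inequality says that cells $1$ and $9$ are painted and no line reaches both. The point with $x_{l_2,8}=7/8$, $x_{l_3,2}=1$, and all other entries zero lies in $\mathrm{P_{LP}(SLP)}$ and violates both inequalities.

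Let $u_{i,f}$ be the unit vector of the variable $x_{l_i,f}$. The first inequality is tight at all permutations of $(8,2,0)$ and $(8,2,2)$. The differences of their incidence vectors span all $u_{i,2}$ and all $u_{i,8}-u_{j,8}$. The second is tight at all permutations of $(8,2,0)$ and $(8,8,0)$, whose differences span all $u_{i,8}-u_{i,2}$ and all $u_{i,8}-u_{j,8}$. Both spans have dimension five, and neither inequality is tight at $(8,8,8)$. So both define facets of $\mathrm{P_{IP}(SLP)}\subseteq\mathbb R^6$.

## 4 Comparison of the Proofs

Put $g(a)=r\lfloor a\rfloor+\min(a-\lfloor a\rfloor,r)$ and $\beta=\lambda F(e)$. After averaging, a proof of Theorem 6 has to show for the scaled frequencies $a_i$ of a configuration that

$$\sum_i a_i\ge\beta\quad\Longrightarrow\quad\sum_i g(a_i)\ge r\lceil\beta\rceil. \tag{7}$$

We know three earlier ways to do this.

- **Basic MIR inequality.** The proof in [1] divides the frequencies into those with $r_f<r$ and those with $r_f\ge r$. It rounds up the second class and regroups the sum into an integer and a nonnegative part. It then cites the two-variable inequality from [14], whose proof needs a further case distinction.
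- **Split disjunction.** The shortest form of that argument known to us writes $g(a_i)=rn_i+\max(a_i-n_i,0)$, where the integer $n_i$ depends on the class of $a_i$. It then estimates the sum separately for $\sum_i n_i\ge\lceil\beta\rceil$ and for $\sum_i n_i\le\lfloor\beta\rfloor$. Both case distinctions remain.
- **Subadditivity.** Implication (7) follows once $g$ is known to be nondecreasing and subadditive [8]. The work then lies in proving subadditivity, which is usually done by cases on the fractional parts.

The covering proof needs no classes of frequencies, no disjunction, and no auxiliary inequality or property of $g$. It also explains each term of (6): $r\lfloor\lambda f\rfloor$ comes from the full periods, $\min(r_f,r)$ from the rest, and $r\lceil\lambda F(e)\rceil$ from the stripes within the demand. The argument as given is for covering constraints with nonnegative coefficients and nonnegative integer variables, which is the setting of [1]. We do not treat MIR inequalities for general mixed integer sets.

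## References

1. R. Borndörfer, H. Hoppmann, and M. Karbstein. A configuration model for the line planning problem. In *ATMOS 2013*, OASIcs 33, pages 68–79, 2013.
2. N. G. de Bruijn. Filling boxes with bricks. *American Mathematical Monthly*, 76:37–40, 1969.
3. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
4. R. E. Gomory. An algorithm for the mixed integer problem. Report RM-2597, RAND Corporation, 1960.
5. R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra. *Mathematical Programming*, 3:23–85, 1972.
6. H. Hoppmann. An extended formulation for the line planning problem. In *Operations Research Proceedings 2015*, pages 11–17. (Only the abstract was available to us.)
7. J.-Y. Le Boudec and P. Thiran. *Network Calculus*. LNCS 2050, Springer, 2001.
8. G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.
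9. G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.
10. A. Schöbel. Line planning in public transportation: models and methods. *OR Spectrum*, 34:491–510, 2012.
11. M. Stoer and G. Dahl. A polyhedral approach to multicommodity survivable network design. *Numerische Mathematik*, 68:149–167, 1994.
12. S. Wagon. Fourteen proofs of a result about tiling a rectangle. *American Mathematical Monthly*, 94:601–617, 1987.
13. E. Wandeler and L. Thiele. Optimal TDMA time slot and cycle length allocation for hard real-time systems. In *ASP-DAC 2006*, pages 479–484, 2006.
14. L. A. Wolsey. *Integer Programming*. Wiley, 1998.
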